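# Limits of Better Regret against Strategic Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small a learner's dynamic regret can be when its opponent in a repeated game runs Follow the Regularized Leader (FTRL) or Online Mirror Descent (OMD) with an unknown regularizer. The Prod-Best Response algorithm (Prod-BR) of Dinh, Nguyen, Zemkoho and Tran-Thanh guarantees $O(\sqrt T)$. We determine exactly for which numbers of actions this rate is optimal. Every randomized learner suffers $\Omega(\sqrt T)$ against OMD when it has at least two actions, and against FTRL when it has at least three, even if it knows the game. In the remaining case the rate improves polynomially: with two actions against FTRL, the minimax dynamic regret lies between $\Omega(T^{3/8})$ and $O(T^{7/15}\log T)$. Thus FTRL is strictly more predictable than OMD. The improvement begins exactly when the adversary's learning rate exceeds the order $T^{-2/3}$.

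## 1 Introduction

FTRL and OMD with learning rate $\eta$ move by $O(\eta)$ per round, so their last strategy is a good forecast of their next one. Dinh et al. [2023] turned this observation into a guarantee. At the usual rate $\eta=T^{-1/2}$, Prod-BR has dynamic regret $O(\sqrt T)$, whatever the adversary's regularizer and payoffs.

Their argument uses only slow movement. However, these adversaries are also deterministic functions of the learner's own play, and they settle down when the learner repeats itself. A learner could hope to memorize the adversary's responses, or to steer it to a state where nothing changes. This raises the question:

$$\textit{When can a learner beat the }\sqrt T\textit{ dynamic regret of Prod-BR?}$$

**First**, we show that it cannot do so against OMD, or against FTRL when it has $n\ge3$ actions (Theorem 1). **Secondly**, we prove a lower bound of $\Omega(T^{3/8})$ for two actions against FTRL (Theorem 2). **Finally**, we show that this case is a true exception. A new algorithm, Best Response with Resting (Rest-BR), achieves $O(T^{7/15}\log T)$ from loss vectors alone (Theorem 3).

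| Adversary | $n=2$ | $n\ge 3$ |
|---|---|---|
| OMD | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |
| FTRL | $\Omega(T^{3/8})$ and $O(T^{7/15}\log T)$ | $\Theta(\sqrt T)$ |

These are worst-case rates over adversaries covered by the Prod-BR guarantee. Our hard instances are general-sum games that depend on $T$ and have specially built regularizers. We do not determine the exact exponent in the exceptional case.

## 2 Related Work

**Dynamic regret against no-regret learners:** The closest work is Dinh et al. [2023], whose $O(\sqrt T)$ is the best published bound we know for this class of adversaries. Earlier, Dinh et al. [2020] obtained sublinear dynamic regret in known zero-sum games. Neither paper gives a minimax lower bound. Lower bounds under variation budgets [Besbes et al. 2015] choose the loss sequence freely, whereas ours must arise from an algorithm reacting to the learner. The bounds of Anagnostides et al. [2023] and Cai et al. [2025] for zero-sum games require both players to follow a prescribed algorithm.

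**Exploiting learning algorithms:** Deng et al. [2019] and Su and Vlatakis-Gkaragkounis [2026] study the payoff that an informed player can extract from a no-regret opponent. Zhang et al. [2025] learn the payoffs of a mirror ascent opponent whose regularizer is known. Our lower bounds treat the opposite situation, with known payoffs and an unknown regularizer. Cai et al. [2024] showed that the long memory of optimistic FTRL slows last-iterate convergence. The same memory underlies our separation from OMD.

**Techniques:** Our regularizers are built using the standard duality between smoothness and strong convexity. Lemma 2 is inspired by Alexandrov's idea of measuring a convex function by the area of its gradient image.

## 3 Preliminary

In round $t$ the learner plays $f_t\in\Delta_n$ and then observes a loss vector $x_t\in[0,1]^n$. We write $S_t=\sum_{i<t}f_i$.

**Definition 1 (Dynamic Regret).** $DR_T=\sum_{t=1}^T\big(\langle f_t,x_t\rangle-\min_i x_t(i)\big)$.

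**Definition 2 (Strategic Adversary).** The adversary plays $y_t$ in a compact convex subset $Y$ of a finite-dimensional normed space. Its payoff is $\langle f_t,By_t\rangle$, and the learner's loss vector is $x_t=Ay_t+a$, where $\|Ay\|_\infty,\|By\|_\infty\le\|y\|$ for all $y$. Its regularizer $R:Y\to[0,D]$ is closed and $1$-strongly convex, with minimum $0$. It follows one of the rules

$$\text{FTRL: } y_t=\arg\max_{y\in Y}\ \eta\langle S_t,By\rangle-R(y),$$

$$\text{OMD: } y_{t+1}=\arg\max_{y\in Y}\ \eta\langle f_t,By\rangle+\langle\nabla R(y_t),y\rangle-R(y).$$

For OMD, $R$ is differentiable and $y_1=\arg\min R$.

Throughout, $T$ is large, $D$ is a sufficiently large constant, and

$$T^{-2/3}\le\eta\le T^{-1/2},\qquad \Gamma=1/\eta,\qquad \kappa=\eta^3T^2\in[1,\sqrt T].$$

Both rules satisfy $\|x_{t+1}-x_t\|_\infty\le\eta$, so best responding to $x_{t-1}$ gives $DR_T=O(\eta T)$. Prod-BR matches this up to an additive constant, and has external regret $O(\sqrt{T\log T})$ on every sequence [Dinh et al. 2023].

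**Rescaled units.** All proofs replace $y$ by $\Gamma y$, $a$ by $\Gamma a$, and $R$ by $\Gamma^2R(\cdot/\Gamma)$. The learning rate becomes $1$, the regularizer remains $1$-strongly convex with range $D\Gamma^2$, and the regret is multiplied by $\Gamma$.

For a lower bound, it suffices to give a Euclidean instance with learning rate $1$ in which $R$ has range $O(\Gamma^2)$ and strong convexity modulus $\Omega(1)$, while $A$, $B$ and the losses are $O(1)$. Indeed, multiplying $B$ and $R$ by a small common constant leaves the iterates unchanged. We can then rescale the norm and the losses by constants, undo the change of units, and shift $R$ and $a$ to meet Definition 2.

**Two actions.** We identify $f\in\Delta_2$ with $v=f(1)-f(2)\in[-1,1]$ and write $f=f^v$. With $\psi_t=(x_t(2)-x_t(1))/2$, the regret of round $t$ is $|\psi_t|-v_t\psi_t$.

We fix a smooth $\beta\ge0$ supported in $(-1,1)$ with $\sum_{i\in\mathbb Z}\beta(\cdot-i)=1$. The letter $C$ denotes absolute constants, $\partial_e$ is the derivative along $e$, and $\Pi_Z$ is Euclidean projection onto $Z$.

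## 4 Regularizers with Hidden Noise

Both lower bounds add a coordinate to the adversary's strategy. It earns the adversary nothing, but the regularizer makes it equal to a function of our choice.

**Lemma 1.** *Let $\Phi:\mathbb R^m\to\mathbb R$ be $C^2$ with $0\preceq\nabla^2\Phi\preceq CI$. Let $0<r\le1$, and let $\psi:\mathbb R^m\to[-r,r]$ be $C^2$ with*

$$(\partial_e\psi)^2+r|\partial_e^2\psi|\le\tfrac12\partial_e^2\Phi\quad\text{everywhere, for all }e.\tag{1}$$

*Then there is a closed, $\Omega(1)$-strongly convex function $R$ on $\mathbb R^m\times\mathbb R$ such that:*

1. *$\Phi^*(z)\le R(z,s)\le\Phi^*(z)+2$ whenever $|s|\le1$.*
2. *At each point $(\nabla\Phi(\theta),\psi(\theta))$, the first inequality is tight and $(\theta,0)$ is a subgradient of $R$.*

*If $\Phi(\theta)=\frac12\|\theta\|^2$, then $R$ is $C^2$.*

*Proof.* Let $H(\theta,\sigma)=\Phi(\theta)+r\sin(\sigma/r)\psi(\theta)+2\sigma^2$. Its second derivative along $(e,\epsilon)$ is

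$$\partial_e^2\Phi+r\sin(\sigma/r)\,\partial_e^2\psi+2\epsilon\cos(\sigma/r)\,\partial_e\psi+\epsilon^2\big(4-\sin(\sigma/r)\,\psi/r\big).$$

By (1), this lies between $\frac12\partial_e^2\Phi+2\epsilon^2$ and $\frac32\partial_e^2\Phi+6\epsilon^2$. Hence $H$ is convex with a Lipschitz gradient, and $R=H^*$ is strongly convex.

Part 1 follows from $H(\theta,0)=\Phi(\theta)$ and $H\ge\Phi-1+2\sigma^2$. Part 2 is Fenchel's equality, since $\nabla H(\theta,0)=(\nabla\Phi(\theta),\psi(\theta))$. In the quadratic case $H$ is also strongly convex, so $H^*$ is $C^2$. ∎

**Corollary 1.** *Let $Z\ni0$ be a box of diameter $O(\Gamma)$, and let $\psi$ and its first two derivatives be $O(1)$. Give the adversary the strategies $(z,s)\in Z\times[-1,1]$ and the payoff $\langle f,B_0z\rangle$. There is an $\Omega(1)$-strongly convex $C^2$ regularizer of range $O(\Gamma^2)$ under which*

$$\text{FTRL plays } z_t=\Pi_Z(B_0^\top S_t),\qquad \text{OMD plays } z_1=0,\ \ z_{t+1}=\Pi_Z(z_t+B_0^\top f_t).$$

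*In both cases $s_t=\gamma\psi(z_t)$, for a constant $\gamma>0$.*

*Proof.* Apply Lemma 1 to $\Phi=\frac12\|\cdot\|^2$, $r=1$ and $\gamma\psi$, with $\gamma$ small. Then $R(z,s)\ge\frac12\|z\|^2$. At $s=\gamma\psi(z)$, equality holds and $\nabla R=(z,0)$. So the maximizer of $\langle\theta,z\rangle-R(z,s)$ has $z=\Pi_Z\theta$ and $s=\gamma\psi(z)$. Both update rules are maximizations of this form. ∎

## 5 Optimality of Prod with Best Response

Call a learner *informed* if it knows everything about the adversary except $R$, and observes $y_t$ after each round. It may be randomized.

**Theorem 1.** *Suppose the adversary runs OMD and $n\ge2$, or runs FTRL and $n\ge3$. There are a game and a distribution over regularizers for which every informed learner has $\mathbb E[DR_T]=\Omega(\eta T)$. The set $Y$ is a box of dimension at most four.*

We would like the adversary to keep a clock and read a new random sign at each tick. A clock running at unit speed for $T$ rounds would need too large a regularizer. We therefore reward the learner for rewinding the clock, while a much slower coordinate replaces the table of signs.

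*Proof.* By duplicating actions, we may assume $n=3$ for FTRL and $n=2$ for OMD. We must prove regret $\Omega(T)$ in rescaled units.

**The instances.** Let $P=\lceil\eta T\rceil\le\Gamma+1$. The first coordinate $w\in[0,\Gamma]$ of $z$ has payoff coefficient $1/P$ against every action, so $w_t=(t-1)/P$. *Period* $j$ consists of the rounds with $w-200j\in[0,200)$. Its *noise rounds* have $w-200j\in[1,17)$, and its *rewind rounds* have $w-200j\in[18,200)$.

Take independent uniform signs $\varepsilon_{ij}$ and put $\sigma_j(c)=\sum_i\varepsilon_{ij}\beta(9c-i)$. Let $\chi$ be smooth, supported in $(0,18)$ and equal to $1$ on $[1,17]$. We apply Corollary 1 to

$$\psi=\mu+\sum_j\chi(w-200j)\,(\nu_j-\mu).$$

Thus $\psi=\nu_j$ in noise rounds and $\psi=\mu$ in rewind rounds. We now specify $\mu$ and $\nu_j$, together with a clock $c$ and a potential $V$.

*FTRL.* Let $z=(w,p)$ with $p\in[-40P,40P]$, and give $p$ the payoff coefficient $1-2f(3)$. Then $p_t$ is the projection of $\bar p_t=\sum_{i<t}(1-2f_i(3))$. The losses are $(-\psi,\psi,3\psi+5)$. Let $\mu(p)$ be smooth, equal to $0$ for $p\le-1$ and to $-3$ for $p\ge1$. Set

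$$c=p,\qquad \nu_j=\sigma_j(c),\qquad V=(|\bar p|-2)_+.$$

*OMD.* Let $z=(w,p,q)$ with $p,q\in[0,40P]$. Give $p$ and $q$ the coefficients $v+\frac13$ and $v+\frac23$, so that $q_t\ge p_t$ always. The losses are $(-\psi,\psi)$. Let $b$ be a smooth step from $0$ on $(-\infty,1]$ to $1$ on $[2,\infty)$. Set

$$c=q-p,\qquad \mu=-1,\qquad \nu_j=1+b(p)(\sigma_j(c)-1),\qquad V=q.$$

**Three properties.** Call a round *costly* if its expected regret, given the history and $f_t$, is at least $1/12$. Otherwise call it *cheap*. It suffices to find $\Omega(T)$ costly rounds on every trajectory.

(a) *$V$ starts at $0$ and grows by at most $2$ per round. A cheap rewind round gives $V_{t+1}\le(V_t-\frac14)_+$.*

For FTRL, the rewind losses are $(3,-3,-4)$ if $\bar p\ge1$ and $(0,0,5)$ if $\bar p\le-1$. A cheap round then moves $\bar p$ towards $0$ by between $5/6$ and $1$. If $|\bar p|<1$, then $V_{t+1}=0$. For OMD, a cheap rewind round has $v<-11/12$.

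Call a period *ready* if it starts with $V\le2P$. During its first $18P$ rounds we have $V\le38P$, so the constraints at $\pm40P$ have no effect.

(b) *In these rounds $c$ falls by at most $1$ per round, and a cheap noise round raises it by at least $1/3$.*

The first claim is immediate from the updates. For FTRL, action 3 has regret at least $3$ in a noise round, so a cheap round has $f(3)<1/36$. For OMD, either $p\ge1$, or else $\psi=1$ and a cheap round has $v>11/12$. In both cases no projection occurs.

Call a noise round *fresh* if its clock exceeds all earlier clock values of the period by at least $1/3$. Then $\sigma_j(c)$ depends on at most two signs, neither of which has affected the history. It therefore equals each of $\pm1$ with conditional probability at least $1/4$.

(c) *In a ready period, no three consecutive rounds are all fresh and cheap.*

For FTRL, a fresh round has expected regret at least $1/2$. The same holds for OMD when $p\ge2$. When $p<2$, we still have $\psi=1$ with probability at least $1/4$. A cheap fresh round then has $v>2/3$ and raises $p$ by at least $1$. After two such rounds, $p\ge2$.

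**Ready periods contain many costly rounds.** Suppose a ready period has $E$ costly noise rounds. Let $\delta_t$ be the largest clock value of the period up to round $t$, minus $c_t$. By (b), $\delta_t\le P$ at the first noise round. After that it rises only in costly rounds, by at most $1$ each time.

A cheap round with $\delta_t>0$ lowers $\delta_t$ by at least $1/3$ or brings it to $0$. Hence there are at most $3(P+E)+E+1$ such noise rounds. A cheap round with $\delta_t=0$ makes the next noise round fresh. By (c), any four consecutive noise rounds therefore include one that is costly or has $\delta_t>0$. There are $16P$ noise rounds, so $4P\le3P+5E+1$. This gives $E\ge(P-1)/5$.

**Counting periods.** Call a period *expensive* if it has at least $P$ costly rewind rounds. Any other period has at least $181P$ cheap rewind rounds, so (a) gives

$$V_{\rm end}\le\max\{2P,\ V_{\rm start}+38P-45P\}.$$

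Such a period does not increase $(V-2P)_+$, and decreases it by at least $P$ unless the next period is ready. An expensive period increases it by at most $400P$. Consequently, a constant fraction of the $\lfloor T/(200P)\rfloor$ complete periods are ready or expensive. Each of them has $\Omega(P)$ costly rounds. ∎

**Remark (FTRL vs OMD).** The FTRL construction needs a third action to rewind the clock. OMD does not, because projection erases part of its state. The next two sections show that this difference is unavoidable.

## 6 A Lower Bound for Two Actions

**Theorem 2.** *For $n=2$, there are a game and a distribution over regularizers for which every informed learner facing FTRL has $\mathbb E[DR_T]=\Omega(\eta T\kappa^{-1/4})$. For $\eta=T^{-1/2}$ this is $\Omega(T^{3/8})$.*

The losses will push the learner along a winding curve. Curvature of $\Phi$ in both directions near this curve leaves room for independent noise in most rounds.

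*Proof.* The adversary plays $(z,s)\in\mathbb R^2\times\mathbb R$ with payoff $\langle(1,v),z\rangle$. Its cumulative payoff vector is $\theta_t=(\tau,u)=(t-1,\sum_{i<t}v_i)$. Put

$$r=\kappa^{-1/4},\qquad u_0=\frac{\Gamma}{r^2}=\frac{T}{\sqrt\Gamma},\qquad \varphi(\tau)=u_0+\frac\Gamma2\sin\frac\tau\Gamma,\qquad \xi=u-\varphi(\tau).$$

Note that $|\varphi'|\le\frac12$ and $|\varphi''|\le1/\Gamma$.

**The function $\Phi$.** Choose a smooth $h$ supported in $[-\Gamma,\Gamma]$ with

$$h''\ge1\text{ on }[-6,6],\qquad h''\ge-C/\Gamma,\qquad |h'|,|h''|\le C,\qquad |h|\le C\Gamma.$$

For example, take $h''=b_1-\Gamma^{-1}b_2(\cdot/\Gamma)$ for even nonnegative bumps of equal integral, with $b_1=2$ on $[-6,6]$ and $b_2$ supported in $[-1,1]$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-3,3)$ and equal to $1$ on $[-2,2]$. Define

$$\Phi_1=\Gamma\sqrt{\Gamma^2+u^2+\tau^2/\Gamma},\qquad \Phi_2=r^2\Gamma\sqrt{\Gamma^2+(u-u_0)^2},\qquad \Phi_3=r^2\chi(\tau/T)h(\xi).$$

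All three have bounded Hessians, and the first two are convex. The third is supported in $\mathcal R=\{|\tau|\le3T,\ |u-u_0|\le2\Gamma\}$.

Write $N=\Phi_1/\Gamma$. On $\mathcal R$ we have $u_0^2/5\le\Gamma^2+u^2\le N^2\le19u_0^2$. Hence

$$\partial_\tau^2\Phi_1=\frac{\Gamma^2+u^2}{N^3}=\Omega(r^2/\Gamma),\qquad \partial_u^2\Phi_1\le\frac\Gamma N=O(r^2),\qquad \partial_u^2\Phi_2=\Omega(r^2).$$

For $e=(e_1,e_2)$, positive semidefiniteness gives $e_1^2\partial_\tau^2\Phi_1\le2\partial_e^2\Phi_1+2e_2^2\partial_u^2\Phi_1$. Therefore

$$\partial_e^2(\Phi_1+\Phi_2)=\Omega\big(r^2(e_1^2/\Gamma+e_2^2)\big)\quad\text{on }\mathcal R.$$

Let $\mathcal U=\{|\xi|\le6,\ |\tau|\le2T\}$. Differentiating $\Phi_3$ gives

$$\partial_e^2\Phi_3\ge r^2(\partial_e\xi)^2\,\mathbf 1_{\mathcal U}-Cr^2\|e\|^2/\Gamma.$$

So, for a large constant $C_1$, the function $\Phi=C_1(\tau^2/T^2+\Phi_1+\Phi_2)+\Phi_3$ satisfies

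$$\partial_e^2\Phi\ge e_1^2/T^2\ \text{ everywhere},\qquad \partial_e^2\Phi\ge r^2\big((\partial_e\xi)^2+e_2^2+e_1^2/\Gamma\big)\ \text{ on }\mathcal U.\tag{2}$$

Let $Z=\operatorname{conv}\nabla\Phi([0,T]\times[-T,T])$. We claim that $|\Phi^*|=O(\Gamma^2)$ on $Z$. From below, $\Phi^*\ge-\Phi(0)=-O(\Gamma^2)$. From above, by convexity it suffices to bound $\langle\theta,\nabla\Phi(\theta)\rangle-\Phi(\theta)$ on $[0,T]\times[-T,T]$. This expression is at most $1$ for $\tau^2/T^2$, at most $0$ for $\Phi_1$, at most $r^2\Gamma u_0=\Gamma^2$ for $\Phi_2$, and $O(T)=O(\Gamma^2)$ for $\Phi_3$.

**The noise.** Let $\mathcal T=\{i\in\{0,\dots,T-1\}:|\varphi'(i)|\ge\frac14\}$, so that $|\mathcal T|\ge T/2$ for large $T$. Take independent uniform signs $\varepsilon_i$, and a smooth step $G$ from $1$ on $(-\infty,-1]$ to $-1$ on $[1,\infty)$. Put

$$J(\tau)=5\sum_{i\in\mathcal T}\varepsilon_i\beta(\tau-i),\qquad \psi=r\,\chi(2\tau/T)\,G(\xi-J(\tau)).$$

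Outside $\mathcal U$, the left side of (1) is $O(e_1^2/T^2)$. Inside $\mathcal U$ it is at most

$$Cr^2\big((\partial_e\xi)^2+e_1^2/\Gamma+e_1^2\,\mathbf 1_{\operatorname{supp}J}\big).$$

On the support of $J$ we have $|\varphi'|\ge\frac18$. Since $\partial_e\xi=e_2-\varphi'e_1$, it follows there that $|e_1|\le8(|\partial_e\xi|+|e_2|)$. By (2), $\gamma\psi$ satisfies (1) for a small constant $\gamma$.

Lemma 1 now gives a regularizer of range $O(\Gamma^2)$ on $Y=Z\times[-1,1]$ under which FTRL plays $(\nabla\Phi(\theta_t),\gamma\psi(\theta_t))$. Let the losses be $(-\psi,\psi)$. The game does not depend on the signs, and $\varepsilon_\tau$ has no effect before round $\tau+1$.

**The regret.** Call a round costly if its conditional expected regret is at least $r/8$, and cheap otherwise. If $\tau\in\mathcal T$ and $|\xi|\le4$, then $\psi=r\varepsilon_\tau$, so the round is costly.

If $|\xi|\ge2$, then $\psi=-r\operatorname{sign}\xi$ with probability at least $\frac12$. A cheap round then has $v\operatorname{sign}\xi<-\frac34$, and lowers $|\xi|$ by at least $\frac14$. In every round, $\xi$ changes by at most $\frac32$.

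Thus $(|\xi|-\frac72)_+$ starts below $u_0$ and rises only in costly rounds. It falls by at least $\frac14$ in every cheap round with $\tau\in\mathcal T$. If there are $E$ costly rounds, then

$$T/2\le|\mathcal T|\le E+4\big(u_0+\tfrac32E\big).$$

Since $u_0=o(T)$, we get $E=\Omega(T)$. The expected regret is $\Omega(rT)$ in rescaled units. ∎

## 7 Best Response with Resting

We now show that, with two actions, FTRL cannot stay unpredictable at the full scale $\eta$. Most of the time, some mixed strategy $c$ keeps the loss difference almost constant. Rest-BR searches for this strategy and uses it to stay near a tie between the two actions. We state it in rescaled units.

> **Algorithm 1: Best Response with Resting**
>
> **Input:** $\rho=\kappa^{-1/15}$, $k=\lceil\rho^{-2}\rceil$, $K=\lceil\rho^{-5}\rceil$, $M=\lceil\rho^{-1}\ln(2K/\rho)\rceil$, and a cyclically ordered $\frac{\rho}{2k}$-net $\mathcal C$ of $[-1,1]$ with $O(\rho^{-3})$ points. Start with any $c\in\mathcal C$ and a counter at $0$.
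>
> 1. **Look.** Play $c$ once. Set $d=1$ if the observed $\psi$ is nonnegative, and $d=-1$ otherwise.
> 2. **Run.** Play $d$ repeatedly. Before each such round, if the last observation has $|\psi|\le2$, go to Step 3 instead with probability $\rho$. A round of this step with $d\psi<0$ is a *mistake*. After a mistake, increase the counter. If it reaches $M$, reset it and advance $c$ to the next point of $\mathcal C$. After every mistake, return to Step 1.
> 3. **Rest.** Alternate two kinds of round: play $c$ and call the observation $b$, then play $c+d\min\{(db-\rho)_+,\,1-dc\}$. Abort after the $j$-th round if it has $|\psi|>3$, or if these $j$ rounds have total regret above $8+4\rho j$. If $k$ rounds pass without an abort, the rest is *complete* and the counter is reset. In either case return to Step 1.

**Theorem 3.** *For $n=2$, Rest-BR satisfies $\mathbb E[DR_T]=O\big(\eta T\kappa^{-1/15}\log(2\kappa)\big)$ against every FTRL adversary. It uses only $T$, $\eta$ and the loss vectors. For $\eta=T^{-1/2}$ the bound is $O(T^{7/15}\log T)$.*

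The proof has three parts. Section 7.1 shows that most time windows have a direction along which the adversary hardly changes. Section 7.2 shows that Rest-BR makes few mistakes in such windows. Section 7.3 adds up the costs.

### 7.1 Most windows are flat

For $S\in\mathbb R^2$, let $\Phi(S)=\max_{y\in Y}\{\langle S,By\rangle-R(y)\}$, with maximizer $y(S)$. Let $z(S)=By(S)=\nabla\Phi(S)$. Let $\psi(S)$ be half the loss difference at $y(S)$, so that $\psi_t=\psi(S_t)$. Strong convexity gives

$$|\psi(S)-\psi(S')|^2\le\|y(S)-y(S')\|^2\le\langle S-S',z(S)-z(S')\rangle.\tag{3}$$

In particular, both $|\psi(S)-\psi(S')|$ and $\|z(S)-z(S')\|_\infty$ are at most $\|S-S'\|_1$.

Split time into windows of $K$ rounds. For a window $I$, let $S^I$ be the value of $S_t$ in its first round, and put

$$Z_I=\operatorname{conv}\{z(S):\|S-S^I\|_1\le3K\},\qquad g=\frac{\rho^2}{4k}.$$

Call $I$ *flat* if some $f\in\Delta_2$ satisfies $\langle f,w-w'\rangle\le g$ for all $w,w'\in Z_I$.

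**Lemma 2.** *For any play of the learner, $O(\rho T\log(2\kappa))$ rounds lie in windows that are not flat.*

*Proof.* Each window that is not flat will mark some squares in a thin region of the plane, and no square can be marked too often. We ignore windows with $\|S^I\|_1<\rho T$, which contain $O(\rho T)$ rounds.

Let $\lambda_I\le6K$ be the $\ell_\infty$-diameter of $Z_I$. For all $w\in Z_I$ and $S\in\mathbb R^2$,

$$\Phi(S)\ge\Phi(S^I)+\langle w,S-S^I\rangle-3K\lambda_I.\tag{4}$$

For $w=z(S')$, this follows by adding $\Phi(S)\ge\Phi(S')+\langle w,S-S'\rangle$ and $\Phi(S')\ge\Phi(S^I)+\langle z(S^I),S'-S^I\rangle$. It extends to $Z_I$ because it is affine in $w$.

*Marking.* Suppose $I$ is not flat. By the minimax theorem, there are $w^+,w^-\in Z_I$ with $w^+\ge w^-+(g,g)$ coordinatewise. In particular $\lambda_I\ge g$. Choose $w'\in Z_I$ with $\|w'-w^-\|_\infty\ge\lambda_I/2$.

Tile the plane with squares of side $g/4$. Let $I$ mark every square met by the segment

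$$w=(1-\alpha)w^-+\alpha w',\qquad 0\le\alpha\le\tfrac12.$$

It marks at least $\lambda_I/g$ squares. For each $w$ on the segment, the point $\hat w=(1-\alpha)w^++\alpha w'$ lies in $Z_I$ and satisfies $\hat w\ge w+(g/2,g/2)$.

*Multiplicity.* Suppose that $I$ and the window $I'$ that comes $i$ windows later mark the same square, through points $w$ and $\tilde w$. Then $\hat w-\tilde w\ge(g/4,g/4)$. The vector $S^{I'}-S^I$ is nonnegative, with $\ell_1$-norm $iK$. Adding (4) for $(I,\hat w,S^{I'})$ and for $(I',\tilde w,S^I)$ gives

$$iKg/4\le\langle\hat w-\tilde w,S^{I'}-S^I\rangle\le3K(\lambda_I+\lambda_{I'}).$$

Group the windows into $O(\log(2\kappa))$ classes of the form $\lambda\le\lambda_I<2\lambda$, with $\lambda\ge g$. Within a class, each square is marked at most $49\lambda/g$ times, while each window marks at least $\lambda/g$ squares. So the size of a class is at most $49$ times the number of marked squares.

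*Number of squares.* All the segments lie in $BY$, which has diameter $O(\Gamma)$ by strong convexity. Hence the marked squares lie on $O(\Gamma/g)$ diagonals of the tiling in direction $(1,1)$.

We have $\Phi(0)=0$ and $\Phi(S^I)\ge\langle S^I,w^\circ\rangle-D\Gamma^2$ for every $w^\circ\in BY$. So (4) with $S=0$ gives

$$\langle w^\circ-w,S^I\rangle\le D\Gamma^2+18K^2=O(\Gamma^2)\qquad\text{for all }w\in Z_I.$$

Thus no point of $BY$ exceeds $w$ in both coordinates by more than $O(\Gamma^2/(\rho T))$. Each diagonal therefore has $O(\Gamma^2/(\rho Tg))$ marked squares.

Since $\Gamma^3=T^2/\kappa$, $g=\Theta(\rho^4)$ and $K=\Theta(\rho^{-5})$, the number of rounds in one class is

$$O\Big(\frac{K\Gamma^3}{\rho Tg^2}\Big)=O\Big(\frac{T}{\kappa\rho^{14}}\Big)=O(\rho T).\qquad∎$$

### 7.2 Flatness implies few mistakes

Write $\tau(S)=S(1)+S(2)$ and $\xi_c(S)=S(1)-S(2)-c\,\tau(S)$. Playing $v$ changes $\xi_c$ by $v-c$.

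**Lemma 3.** *If $I$ is flat, then some $c\in\mathcal C$ satisfies*

$$|\psi(S)-\psi(S')|\le|\xi_c(S)-\xi_c(S')|+\rho\tag{5}$$

*for all $S,S'$ within $\ell_1$-distance $2K$ of $S^I$ with $|\tau(S)-\tau(S')|\le k$.*

*Proof.* Let $f^v$ witness flatness, and choose $c\in\mathcal C$ with $|c-v|\le\rho/(2k)$. We may assume $j=\tau(S')-\tau(S)\ge0$. Put $S''=S+jf^v$, which is within distance $3K$ of $S^I$. By (3) and flatness, $|\psi(S'')-\psi(S)|\le\sqrt{kg}=\rho/2$. Moreover,

$$|\psi(S')-\psi(S'')|\le\|S'-S''\|_1=|\xi_v(S')-\xi_v(S)|\le|\xi_c(S')-\xi_c(S)|+\rho/2.\qquad∎$$

Call this $c$ *accurate* for $I$. Call the decision in Step 2 before round $t$ *promising* if

$$d\psi(S_t)\ge-\rho\qquad\text{and}\qquad\min\{d\psi(S_t),\ d\psi(S_t+f^d)\}<0.$$

For a fixed adversary, this event is determined by the history. It implies $|\psi_t|\le1$ and hence $|\psi_{t-1}|\le2$. So at a promising decision, a rest starts with probability $\rho$.

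**Lemma 4.** *A rest that starts in $I$ at a promising decision, with an accurate $c$, is complete.*

*Proof.* By symmetry assume $d=1$. There is $S^*\in\{S_t,S_t+f^1\}$ with $\psi(S^*)<0$. Write $\xi=\xi_c$ and $\xi^*=\xi(S^*)$, so that $0\le\xi^*-\xi(S_t)\le2$. Inequality (5) applies to $S^*$ and all positions during the rest.

Consider a pair of rounds that begins at $\xi\le\xi^*$. Both observations are made at this value of $\xi$, because the first round plays $c$. By (5), $b\le\xi^*-\xi+\rho$. Hence the move $m=\min\{(b-\rho)_+,1-c\}$ does not pass $\xi^*$. By induction, the moves sum to at most $2$ and every observation is at most $2+\rho$.

Before the first positive move, (5) shows that all observations are at least $\psi_t-\rho\ge-2\rho$. After a positive move $m$, and until the next one, they are at least $b-m-\rho\ge0$. Thus $|\psi|\le3$ throughout.

A round with $\psi<0$ has regret at most $4\rho$. Both rounds of a pair play $v\ge c$, so a round with $\psi\ge0$ has regret at most

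$$(1-c)(b+\rho)\le(1-c)(b-\rho)_++4\rho\le2m+4\rho.$$

The last step holds because $1-c$ and $(b-\rho)_+$ are both at most $2$. The first $j$ rounds therefore have regret at most $8+4\rho j$, and the rest is never aborted. ∎

**Lemma 5.** *Given the history before a flat window, its expected number of mistakes is $O(\rho K\log(2\kappa))$.*

*Proof.* Flatness and the accurate $c$ are determined by $S^I$. Call the time between consecutive resets of the counter a *streak*. A streak has at most $M$ mistakes, and ends with a complete rest or an advance of $c$.

Consider a streak that starts in $I$ with the accurate $c$. Each of its mistakes in $I$ is preceded, in the same run, by a promising decision at which no rest started. Indeed, if the mistake directly follows a look, then (5) gives $d\psi_t\ge-\rho$, so its own decision was promising. Otherwise the decision one round earlier was promising.

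By Lemma 4, the streak can end with an advance inside $I$ only if its first $M$ promising decisions all fail to start a rest. This has probability at most $(1-\rho)^M\le\rho/K$. At most $K$ streaks start in $I$, so with probability at least $1-\rho$ none of them fails in this way.

In that event, $I$ contains at most $|\mathcal C|$ advances, since the cyclic search stops on reaching the accurate $c$. At most $K/k+1$ complete rests end in $I$. The expected number of mistakes is therefore at most

$$M\big(|\mathcal C|+K/k+2\big)+\rho K=O(\rho K\log(2\kappa)).\qquad∎$$

### 7.3 Proof of the regret bound

*Proof of Theorem 3.* By Lemmas 2 and 5, the expected number of mistakes is $O(\rho T\log(2\kappa))$. Since $|\psi_{t+1}-\psi_t|\le1$, the costs in rescaled units are as follows.

- A round of Step 2 that is not a mistake costs nothing.
- A mistake has $|\psi|\le1$. Together with the next look, it costs at most $6$.
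- A rest of length $j$ has $|\psi|\le4$ in its last round. Together with the next look, it costs at most $26+4\rho j$.

The expected number of rests is at most $\rho T$, so these costs total $O(\rho T\log(2\kappa))$ in expectation. Multiplying by $\eta$, and adding at most $1$ for the first round, proves the theorem. ∎

**Remark (Rest-BR vs Prod-BR).** The worst-case protection of Prod-BR can be retained. Run Rest-BR until its dynamic regret, which the learner observes, exceeds $\sqrt T$. Then switch to Prod-BR. The external regret is $O(\sqrt{T\log T})$ on every sequence. Against FTRL the switch adds $O(\sqrt T)$, so by Markov's inequality the bound of Theorem 3 grows by only a constant factor.

**Remark (The threshold $T^{-2/3}$).** At $\eta=T^{-2/3}$, Theorem 2 shows that the rate $\eta T$ is optimal even with two actions. Theorem 3 gives $o(\eta T)$ as soon as $\eta T^{2/3}\to\infty$.

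## 8 Conclusion

Against an adversary with an unknown regularizer, the $\sqrt T$ dynamic regret of Prod-BR is optimal except when the learner has two actions and the adversary runs FTRL. In that case a polynomial improvement is possible, but not beyond $T^{3/8}$. The exact exponent, between $3/8$ and $7/15$, remains open.
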